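# Multi-Head Attention and Key Coverage: Two-Sided Risk Bounds for Nadaraya-Watson Ensembles and Optimal Head Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Fokoué (2026) treats multi-head attention as an ensemble of Nadaraya-Watson (NW) estimators and bounds its mean squared error from above by a pairwise index of head diversity. We replace this with a two-sided, finite-sample characterization. For unit-norm tokens in $\mathbb R^p$, regression functions of any Hölder smoothness $s$, and **any** family of key subspaces, the best worst-case risk is of order
$$n^{-2s/(2s+p-1)}+\Gamma_s .$$
Here the **Head Coverage Deficit** $\Gamma_s$ is the $2s$-th moment of the distance from a random unit vector to the nearest unit vector in a key subspace. The order is exact when the head weights may depend on the query and have bounded total size. It holds up to a logarithmic factor for ordinary softmax heads that share keys and have constant weights of polynomial size.

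For $H$ heads of dimension $d_k<p$ with query-dependent weights of bounded total size, we obtain the sharp law $n^{-2s/(2s+p-1)}+H^{-2s/(p-d_k)}$. Convex averages of such heads with constant weights are never uniformly consistent. Keys of maximal pairwise diversity can have risk bounded away from zero, while keys sharing all but one direction attain the optimal rate.

## 1 Introduction

### 1.1 Background and Motivation

A softmax head is a kernel smoother, so a multi-head attention (MHA) layer is an ensemble of kernel smoothers. Fokoué (2026) asks how the error of this ensemble depends on the key projections. His Head Diversity Theorem bounds the integrated mean squared error by an expression of the form
$$\bar B^2+\frac{\bar V}{H}+\mathrm{const}\cdot\frac{1-\mathrm{HDI}}{nh^{d_k}},$$
where $h$ is the bandwidth and the Head Diversity Index (HDI) summarizes the principal angles between pairs of key subspaces.

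This bound is one-sided, and it treats the bias $\bar B$ as unaffected by the key geometry. But a head with $d_k<p$ discards directions of the input, and the resulting bias persists as the bandwidth shrinks. We account for this bias and bound the whole risk from both sides.

### 1.2 Summary of Contributions

A layer is *plain* if its head weights are constants, and *routed* if they may depend on the query token. Its *gain* $\Lambda$ is the total absolute weight. Write $\epsilon_n=n^{-2s/(2s+p-1)}$.

1. **The Head Coverage Theorem (Theorem 4.1).** Every layer has risk at least $c\{\epsilon_n+\Gamma_s/\log^{2s}(2\Lambda)\}$. With the same keys, risk $C(\epsilon_n+\Gamma_s)$ is attained by a routed layer of bounded gain and by a plain layer of gain $O(n)$.

2. **Optimal Key Geometry (Theorems 5.1 and 5.2).** For $s\le1$ and uniform design, orthogonal keys are exactly optimal for routed layers in the small-bandwidth limit, whenever they fit in $\mathbb R^p$. For many keys we find the optimal order of $\Gamma_s$ and show that the HDI does not control it.

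3. **The Architecture Law (Theorems 6.1 and 6.2).** The best risk of $H$ routed heads of bounded gain is of order $\epsilon_n+H^{-2s/(p-d_k)}$. When $d_k\le p-2$, plain layers of polynomial gain need polynomially more heads to reach $\epsilon_n$.

4. **The Weighting Law (Theorem 7.1).** For plain layers with $G$ keys and gain $\Lambda$, the best risk is $\epsilon_n+\min(G,\Lambda)^{-2s/(p-d_k)}$ up to powers of $\log(2\Lambda)$.

The dimension $p$ is fixed throughout. We do not determine the exact number of heads that a plain layer needs.

### 1.3 Relation to Prior Work

The ensemble formulation and the questions of optimal geometry, head dimension and weighting come from Fokoué (2026). We study them for normalized tokens and in the worst case over a Hölder ball, and we use none of that paper's results. The kernel view of attention appears in Tsai et al. (2019). Shen et al. (2025) and Ching et al. (2026) construct Transformers that reach the minimax rates of Stone (1982), but do not describe the risk as a function of prescribed narrow keys.

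Amsel et al. (2024) prove trade-offs between rank and number of heads for nearest-neighbor retrieval on the sphere, with lower bounds for contexts of two points. Nguyen et al. (2026) and Zucker et al. (2026) study the different problem of estimating an unknown attention model.

The closest mathematical precedent is Krieg and Sonnleitner (2021). They show that the error of recovering a smooth function from noiseless values on a point set is a moment of the distance to that set. We borrow their use of bumps placed in holes and of polynomial reproduction at a locally chosen scale. Rates governed by codimension also occur in ridge approximation (Maiorov, 1999).

Attention requires two further steps, because a head averages over the entire sample and a plain layer cannot select heads. Lemma 2.2 shows that, at every temperature, a head barely responds to oscillations away from its key subspace. Proposition 3.3 reproduces query-dependent weights by ordinary heads with the same keys, using a telescoping identity of Calderón type. We also use bandwidth extrapolation (Schucany and Sommers, 1977) and Maurey's sampling argument (Pisier, 1981).

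## 2 Setup: A Single Head on the Sphere

### 2.1 Notation and the NW Identity

Let $p\ge2$ and $d=p-1$. Let $S$ be the unit sphere of $\mathbb R^p$, with uniform probability measure $\sigma$. Distances are Euclidean, and $B(u,r)$ is an open cap. A function on $S$ is extended by $m(y)=m(y/|y|)$.

Fix $s>0$ and put $l=\lceil s\rceil-1$. The $C^s$ norm of $m$ is the usual $C^{l,s-l}$ norm of its extension on $\{1/4\le|y|\le4\}$. Let $\mathcal F$ be the unit ball of this norm.

**Assumption 2.1.** The tokens $X_1,\dots,X_n$ are i.i.d. with a strictly positive density $f\in C^s$ relative to $\sigma$. The values are $Y_i=m(X_i)+\varepsilon_i$, where $m\in\mathcal F$ and the errors are i.i.d. $N(0,\tau^2)$, $\tau>0$, independent of the tokens.

Unless stated otherwise, positive constants $c,C$ depend only on $p,s,f,\tau$. We write $\|g\|^2=\int g^2f\,d\sigma$ for functions and $\|U\|_P^2=\mathbb EU^2$ for random variables. For $q\in\mathbb R^p$, define
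$$\hat F(q)=\sum_{i=1}^nw_i(q)Y_i,\qquad w_i(q)=\frac{e^{q\cdot X_i}}{\sum_je^{q\cdot X_j}}.$$

A head with matrices $W_K,W_Q\in\mathbb R^{p\times d_k}$ outputs $\hat F(Ax)$ at the query token $x$, where $A=W_KW_Q^\top/\sqrt{d_k}$. As $W_Q$ varies, $A$ runs through all matrices whose range lies in the *key subspace* $\operatorname{Range}(W_K)$.

For $v,x\in S$ we have $e^{\beta v\cdot x}=e^\beta e^{-\beta|x-v|^2/2}$. Thus $\hat F(\beta v)$ is exactly the Gaussian NW estimator at $v$ with bandwidth $\beta^{-1/2}$. Also, $\hat F(0)$ is the sample mean $\bar Y$.

### 2.2 Statistical Properties of a Single Head

**Lemma 2.1 (What a head estimates).** *Uniformly over $m\in\mathcal F$:*

(a) *$\|\hat F(q)\|_P\le C$ and $\|\hat F(q)-\hat F(q')\|_P\le C|q-q'|$.*

(b) *There are numbers $c_1,\dots,c_{l+1}$ with sum $1$, depending only on $l$, such that for $0<\delta\le1$ and $1/2\le|y|\le2$,*
$$\Big\|\sum_{t=1}^{l+1}c_t\hat F(t\delta^{-2}y)-m(y)\Big\|_P\le C\big(\delta^s+(n\delta^d)^{-1/2}\big).$$

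*Proof.* For any vector $a$ determined by the tokens, $\mathbb E[(a\cdot Y)^2\mid X]\le(1+\tau^2)\|a\|_1^2$. Since $\sum_iw_i=1$ and $|\nabla w_i|\le2w_i$, this gives (a).

For (b), set $k_i=e^{q\cdot X_i}/\mathbb Ee^{q\cdot X_1}$ and $F(q)=\mathbb E[k_1Y_1]$. Restricting the expectation in the denominator to a cap of radius $(1+|q|)^{-1/2}$ shows that $k_i\le M:=C(1+|q|)^{d/2}$. We have $\hat F(q)-F(q)=U/V$, where
$$U=\frac1n\sum_ik_i(Y_i-F(q)),\qquad V=\frac1n\sum_ik_i.$$
Here $\mathbb EU^2\le CM/n$, and $\mathbb P(V<1/2)\le4M/n$ by Chebyshev's inequality. The conditional second moment of $\hat F(q)-F(q)$ given the tokens is always at most $C$. Hence
$$\|\hat F(q)-F(q)\|_P^2\le C(1+|q|)^{d/2}/n.\tag{2.1}$$

Next, $F(\beta v)$ is the ratio of the integrals of $mf$ and $f$ against $\beta^{d/2}e^{-\beta|x-v|^2/2}\,d\sigma(x)$. The region outside $B(v,1)$ contributes an exponentially small amount. Parametrize $B(v,1)$ by
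$$x=(1-|\xi|^2/2)\,v+(1-|\xi|^2/4)^{1/2}\,\xi,\qquad \xi\in v^\perp,\ |\xi|<1.$$
Then $|x-v|=|\xi|$, and the Jacobian is smooth and positive. By Taylor's theorem, each integral equals a polynomial of degree at most $l$ in $\beta^{-1/2}$, with bounded coefficients, plus $O(\beta^{-s/2})$. The constant terms are the same positive multiple of $m(v)f(v)$ and of $f(v)$. Dividing gives
$$F(\beta v)=m(v)+\sum_{j=1}^la_j(v)\beta^{-j/2}+O(\beta^{-s/2}),\qquad |a_j|\le C,$$
for large $\beta$, and then for all $\beta\ge1/2$ by boundedness. Choose the $c_t$ to solve the Vandermonde system $\sum_tc_tt^{-j/2}=\mathbf 1\{j=0\}$, $0\le j\le l$, and apply (2.1). ∎

We now construct functions that a head cannot detect. For each integer $K\ge1$ there is a smooth $\phi_K$, supported in the open unit ball of $\mathbb R^d$, such that
$$|\phi_K|\le1,\qquad\int\phi_K^2\ge c,\qquad\int\xi_1^j\phi_K(\xi)\,d\xi_1=0\quad(0\le j<K),\tag{2.2}$$
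and whose derivatives of order $i\le l+1$ are bounded by $CK^i$.

To see this, split $[-d^{-1/2},d^{-1/2}]$ into $2K$ equal intervals and place a rescaled copy of a fixed bump in each. The coefficient vectors in $[-1,1]^{2K}$ satisfying the $K$ moment equations form a nonempty polytope. Any vertex has at least $K$ coordinates equal to $\pm1$. Take the corresponding function of $\xi_1$ and multiply by a fixed bump in the other variables.

For $u\in S$, identify $u^\perp$ with $\mathbb R^d$ and use the chart
$$x_u(\xi)=\frac{u+\xi}{\sqrt{1+\xi\cdot\xi}},\qquad d\sigma=J(\xi)\,d\xi.$$
For $0<r\le1$, define the *bump of order $K$* by
$$b_{u,r}(x_u(\xi))=\frac{\phi_K(\xi/r)}{f(x_u(\xi))\,J(\xi)},$$
and by zero off the chart. It is supported in $B(u,r)$ and satisfies $|b_{u,r}|\le C$ and $\|b_{u,r}\|^2\ge cr^d$. Below, $\mathbb E_b$ denotes expectation when the regression function is $b$.

**Lemma 2.2 (What a head misses).** *Let $b=b_{u,r}$ have order $K$. Let $v\in S$ satisfy $\theta:=|u-v|\ge64r$. Then for all $n\ge1$ and all $\beta\ge0$,*
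$$|\mathbb E_b\hat F(\beta v)|\le C(r/\theta)^d\Big\{(32r/\theta)^K+e^{-cn\theta^d}\Big\}.$$

*Proof.* Put $k(x)=\exp\{-\beta(x-v)\cdot(x-v)/2\}$ and $Z=\sum_{i=2}^nk(X_i)$. By exchangeability,
$$\mathbb E_b\hat F(\beta v)=n\,\mathbb E\int\phi_K(\xi/r)\,\frac{k(x_u(\xi))}{k(x_u(\xi))+Z}\,d\xi.\tag{2.3}$$
Let $N$ count the points $X_2,\dots,X_n$ in $B(v,\theta/2)$. Then $N\sim\mathrm{Bin}(n-1,\pi)$ with $\pi\ge c\theta^d$, and $Z\ge Ne^{-\beta\theta^2/8}$.

Extend the dot product bilinearly to complex vectors. For complex $|\xi|\le\theta/16$, the chart is holomorphic and $|x_u(\xi)-u|\le2|\xi|\le\theta/8$. Therefore
$$\operatorname{Re}\,(x_u(\xi)-v)\cdot(x_u(\xi)-v)\ge\theta^2\big(1-\tfrac14-\tfrac1{64}\big)\ge\theta^2/2,$$
so $|k(x_u(\xi))|\le e^{-\beta\theta^2/4}$. If $N\ge2$, the fraction in (2.3) is thus holomorphic on this ball and bounded by $1/(N-1)\le3/(N+1)$.

Fix real $(\xi_2,\dots,\xi_d)$ of norm at most $r$, and expand the fraction in $\xi_1$ on the disc of radius $\theta/32$. The first $K$ terms integrate to zero by (2.2). By Cauchy's estimates, the integral in (2.3) is at most $Cr^d(32r/\theta)^K/(N+1)$ in absolute value. If $N\le1$, it is at most $Cr^d$. The result follows from
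$$n\,\mathbb E\frac1{N+1}\le\frac1\pi,\qquad n\,\mathbb P(N\le1)\le2n\,\mathbb E2^{-N}\le4ne^{-n\pi/2}\le\frac{16}{\pi}e^{-n\pi/4}.\qquad∎$$

## 3 Multi-Head Attention as a Signed Ensemble

### 3.1 The Ensemble Structure

**Definition 3.1.** A *layer* with $H$ heads is an estimator
$$\mathrm{MHA}(x)=\sum_{h=1}^H\alpha_h(x)\,\hat F(A_hx).$$
The matrices $A_h$ and the bounded measurable weights $\alpha_h$ depend neither on the sample nor on $m$. The layer is *plain* if the weights are constant. We call it *routed* to stress that they need not be. Its *gain* and *risk* are
$$\Lambda=\max\Big\{1,\ \sup_x\sum_h|\alpha_h(x)|\Big\},\qquad R=\sup_{m\in\mathcal F}\mathbb E\|\mathrm{MHA}-m\|^2.$$
For a finite family $\mathcal E=(E_1,\dots,E_G)$ of nonzero subspaces, the layer *has keys in $\mathcal E$* if each $\operatorname{Range}(A_h)$ lies in some $E_g$.

The convex NW ensemble of Fokoué (2026) is a plain layer with $\Lambda=1$. Rescaling each head by its value or output matrix gives general plain layers. Heads may share a key, as in grouped-query attention (Ainslie et al., 2023). Routed layers are an idealized form of mixtures of attention heads (Zhang et al., 2022), with no restriction on the form of the router.

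### 3.2 A Testing Bound

The map $Tb=\mathbb E_b\mathrm{MHA}$ is linear in $b$.

**Lemma 3.1.** *Every layer has the following properties.*

(a) *If $b_j=b_{u_j,r_j}$ are finitely many bumps of order $K$ on disjoint caps, then*
$$R\ge c\sum_j(r_j/K)^{2s}\|b_j-Tb_j\|^2.$$

(b) *If $\|b_{u,r}-Tb_{u,r}\|^2\ge\lambda r^d$ for all $u$ in a set of measure at least $1/2$, then $R\ge c\lambda(r/K)^{2s}$.*

(c) *$R\ge c\epsilon_n$.*

*Proof.* (a) The function $(r_j/K)^sfb_j$ has derivatives of order $i\le l+1$ bounded by $C(r_j/K)^{s-i}$, so its $C^s$ norm is at most $C$. The supports are disjoint and $1/f\in C^s$. Hence
$$m_\omega=c\sum_j\omega_j(r_j/K)^sb_j\in\mathcal F$$
for every sign vector $\omega$. Jensen's inequality gives $R\ge\|m_\omega-Tm_\omega\|^2$. Averaging over independent uniform signs removes the cross terms.

(b) A maximal $2r$-separated subset of the given set has at least $cr^{-d}$ points. Apply (a).

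(c) This is the classical minimax bound. Take $K=1$, $r=n^{-1/(2s+d)}$, and $N\ge cr^{-d}$ disjoint caps of radius $r$. Flipping one sign in $m_\omega$ changes the law of the sample by a Kullback-Leibler divergence of at most $Cnr^{2s+d}=C$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\omega$ makes at least $Ne^{-C}/4$ errors in expectation for some $\omega$. Estimate $\omega_j$ by the sign of the inner product of $\mathrm{MHA}$ with $b_j$. Each error costs at least $cr^{2s+d}$ in squared loss. ∎

### 3.3 Constructing Ensembles with Prescribed Keys

One construction gives the rate upper bounds in Sections 4, 6 and 7. Let $W\subseteq\mathbb R^p$ be a subspace of dimension $\kappa+1\ge2$, with unit sphere $S_W$. Let $\mathcal V=-\mathcal V\subseteq S_W$ be closed and nonempty. Put $\varrho=\operatorname{dist}(\cdot,\mathcal V)$, and let $\gamma$ be the uniform average of $\varrho^{2s}$ over $S_W$. Call a head *admissible* if its range lies in $W^\perp\oplus\mathbb Rv$ for some $v\in\mathcal V$.

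Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Proposition 3.2 (Routed construction).** *For $n^{-1/(2s+d)}\le\delta\le1$, there is a routed layer with at most $C\delta^{-\kappa}$ heads, all admissible, with gain at most $C$ and $R\le C(\delta^{2s}+\gamma)$.*

*Proof.* If $\delta>1/16$, the estimator $\bar Y$ suffices. Assume $\delta\le1/16$.

*Step 1: a partition of unity.* Let $\mathcal Z\subset S_W$ be maximal subject to $|z\pm z'|\ge\delta$ for distinct elements. Then $|\mathcal Z|\le C\delta^{-\kappa}$. For $y\in W$ with $z\cdot y\ne0$, put
$$\xi_z(y)=\frac{y}{z\cdot y}-z\in W\cap z^\perp\cong\mathbb R^\kappa.$$
This map is 2-Lipschitz on the cap $B(z,1/4)$ of $S_W$. The functions $\chi(|\xi_z|/(2\delta))$, extended by zero, have bounded overlap and sum to at least $1$ on $W\setminus\{0\}$. Dividing by their sum gives a partition of unity $(\psi_z)$. Each $\psi_z$ is invariant under nonzero scalar multiples, is supported in $\{|\xi_z|\le4\delta\}$, and has $i$-th derivatives $O(\delta^{-i})$ as a function of $\xi_z$.

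*Step 2: interpolation nodes.* Fix points $e_1,\dots,e_N\in\mathbb R^\kappa$ of norm at most $1/2$ that are unisolvent for polynomials of degree at most $l$. Fix $\eta\in(0,1/2)$ so small that all perturbations of these points by at most $\eta$ remain unisolvent, with uniformly bounded Lagrange coefficients.

Call a radius $r\in\{4\delta,8\delta,16\delta,\dots\}$ with $r\le1/4$ *good* for $z$ if $\varrho\le\eta r/4$ on $B(z,r)$. Let $r_z$ be the smallest good radius, or $r_z=1$ if there is none.

If a good radius exists, the point near $z$ with coordinate $r_ze_j$ is within $\eta r_z/4$ of some $v_{zj}\in\mathcal V$. Hence $\xi_{zj}=\xi_z(v_{zj})$ satisfies $|\xi_{zj}-r_ze_j|\le\eta r_z$. The Lagrange polynomials $\ell_{zj}$ of these nodes have $i$-th derivatives $O(r_z^{-i})$ on $\{|\xi|\le r_z\}$.

We claim that
$$\sum_z\delta^\kappa r_z^{2s}\le C(\delta^{2s}+\gamma).\tag{3.1}$$
The terms with $r_z=4\delta$ contribute $O(\delta^{2s})$. For any other $z$, some listed radius $r\ge r_z/8$ is not good. Since $\varrho$ is 1-Lipschitz, $\varrho\ge\eta r/8$ on a cap of radius $\eta r/8$ centered in $B(z,r)$. This cap lies in $B(z',2r)$ for every $z'\in B(z,\delta/2)$. So the Hardy-Littlewood maximal function of $\varrho^s$ is at least $cr_z^s$ on $B(z,\delta/2)$. The caps $B(z,\delta/2)$ are disjoint and the maximal operator is bounded on $L^2(S_W)$, which proves (3.1).

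*Step 3: the heads.* Write $y=P_Wx$, and set all weights to zero on the null set $\{y=0\}$. If $z$ has no good radius, give it the single head $A=0$ with weight $\psi_z(y)$. Otherwise put
$$B_{zj}=P_{W^\perp}+(z+\xi_{zj})z^\top.$$
For $j\le N$ and $t\le l+1$, use the head $t\delta^{-2}B_{zj}$ with weight $c_t\,\psi_z(y)\,\ell_{zj}(\xi_z(y))$. These heads are admissible because $z+\xi_{zj}$ is a multiple of $v_{zj}$. The weights sum to $1$ when $y\ne0$, and the gain is at most $C$.

*Step 4: the error.* Suppose that $z$ has a good radius and $\psi_z(y)\neq0$. With $\xi=\xi_z(y)$,
$$B_{zj}x=x+(z\cdot x)(\xi_{zj}-\xi),$$
which is within $2r_z\le1/2$ of $x$. Lagrange interpolation reproduces the degree-$l$ Taylor polynomial of $\xi'\mapsto m(x+(z\cdot x)(\xi'-\xi))$ at $\xi$. Therefore
$$\Big|\sum_j\ell_{zj}(\xi)\,m(B_{zj}x)-m(x)\Big|\le Cr_z^s.$$
Since $(n\delta^d)^{-1/2}\le\delta^s\le r_z^s$, Lemma 2.1 gives
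$$\|\mathrm{MHA}(x)-m(x)\|_P\le C\sum_z\psi_z(y)\,r_z^s,$$
where the terms with $r_z=1$ use part (a) of that lemma. Under $\sigma$, the direction $y/|y|$ is uniform on $S_W$, so $\int\psi_z(P_Wx)f\,d\sigma\le C\delta^\kappa$. Square, apply Jensen's inequality, integrate, and use (3.1). ∎

**Proposition 3.3 (Removing the routing).** *For the same range of $\delta$, there is a plain layer with $n^3$ admissible heads and weights of equal absolute value such that*
$$\Lambda\le C\delta^{-\kappa}\log(2/\delta)\le C'n,\qquad R\le C(\delta^{2s}+\gamma).$$

*Proof.* Again assume $\delta\le1/16$. Consider one nonzero head $A$ of the preceding layer, with weight $g(y)$, where $y=P_Wx$. We first approximate $g(y)\{\hat F(Ax)-\bar Y\}$ by a signed mixture of heads whose mixing measure does not depend on $x$.

*Step 1: a measure that produces the weight.* Let $D:W\to W$ fix $z$ and multiply $W\cap z^\perp$ by $1/\delta$. The function $g\circ D^{-1}$ is supported in the cone $\{|\xi_z|\le4\}$. Its derivatives of each fixed order are bounded on $\{1\le|y|\le4\}$, uniformly in $\delta$ and in the head. Hence the real even function
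$$\Theta(y)=g(D^{-1}y)\{\chi(|y|/2)-\chi(|y|)\}$$
is the Fourier transform of a real function with $L^1$ norm at most $C$. Composing $\Theta$ with an invertible linear map leaves this norm unchanged.

Sum $\Theta(2^{-j}Dy)$ over $-L\le j<L$. Because $g$ is scale invariant, the sum telescopes. We obtain a real signed measure $\mu$ on $W$, of total variation at most $CL$, with
$$\int e^{i\omega\cdot y}\,\mu(d\omega)=g(y)\big\{\chi(2^{-L}|Dy|)-\chi(2^L|Dy|)\big\}.$$
Replacing $y$ by $\lambda y$, $\lambda\in\mathbb R$, gives the Fourier transform of the image of $\mu$ under $\omega\mapsto\omega\cdot y$. Let $\varphi$ be the Schwartz function whose Fourier transform is $\chi$, so that $\int\varphi=1$. For $y\neq0$ and every bounded continuous $\Psi$, it follows that
$$\int\Psi(\omega\cdot y)\,\mu(d\omega)=g(y)\int\big\{\Psi(2^{-L}|Dy|t)-\Psi(2^L|Dy|t)\big\}\varphi(t)\,dt.\tag{3.2}$$

*Step 2: applying it to attention.* Let $\mathcal N$ be the standard Gaussian measure on $E=\operatorname{Range}(A)$. For fixed $x$ and a fixed sample, take
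$$\Psi(t)=\int\big\{\hat F(Ax+t\zeta)-\hat F(t\zeta)\big\}\,\mathcal N(d\zeta).$$
Since $\omega\cdot y=\omega\cdot x$, the left side of (3.2) is a signed mixture of the heads $A+\zeta\omega^\top$ and $\zeta\omega^\top$. All of these have range in $E$.

We have $\Psi(0)=\hat F(Ax)-\bar Y$, and Lemma 2.1(a) gives $\|\Psi(t)-\Psi(0)\|_P\le C|t|$. Also $Ax\in E$ and $|Ax|\le C\delta^{-2}$. The laws of $Ax+t\zeta$ and $t\zeta$ are therefore within $C\delta^{-2}/|t|$ in total variation. Using Lemma 2.1(a) again,
$$\|\Psi(t)\|_P\le C\min\{1,\delta^{-2}/|t|\}\le C\delta^{-1}|t|^{-1/2}.$$
As $|y|\le|Dy|\le1/\delta$, the mixture (3.2) differs from $g(y)\Psi(0)$ in $\|\cdot\|_P$ by at most
$$C\delta^{-1}\big(2^{-L}+2^{-L/2}|y|^{-1/2}\big).$$
Because $\dim W\ge2$, we have $\int|P_Wx|^{-1}d\sigma<\infty$. So the root mean integrated squared difference is at most $C\delta^{-1}2^{-L/2}$.

Take $L=\lceil2(s+\kappa+1)\log_2(1/\delta)\rceil$. Add the mixtures for all nonzero heads, together with a unit mass at the zero matrix. The routed weights sum to $1$, so the resulting signed measure $\nu$ on admissible matrices satisfies
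$$\sup_{m\in\mathcal F}\mathbb E\Big\|\int\hat F(A\,\cdot)\,\nu(dA)-m\Big\|^2\le C(\delta^{2s}+\gamma).$$
It has total mass $1$ and total variation $\Lambda\le C\delta^{-\kappa}\log(2/\delta)$.

*Step 3: finitely many heads.* Draw $H=n^3$ matrices independently from $|\nu|/\Lambda$. Give each the weight $\pm\Lambda/H$, according to the sign of $\nu$. The sampled layer minus the mixture equals $\Delta(x)\cdot Y$, where $\Delta(x)\in\mathbb R^n$ depends on the tokens and the draw but not on $m$.

Softmax vectors have Euclidean norm at most $1$, so $|\Delta(x)|^2$ has mean at most $\Lambda^2/H$ over the draw. Fix a draw with $\mathbb E\int|\Delta|^2f\,d\sigma\le\Lambda^2/H$. Then, simultaneously for all $m\in\mathcal F$,
$$\mathbb E\|\Delta\cdot Y\|^2\le(n+\tau^2)\Lambda^2/H\le C(\Lambda/n)^2.$$
Finally $\delta^{-\kappa}\le\delta^{-d}\le n\delta^{2s}$, so $\Lambda/n\le C\delta^{2s}\log(2/\delta)\le C\delta^s$. ∎

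## 4 The Head Coverage Deficit and the Coverage Theorem

### 4.1 The Head Coverage Deficit

**Definition 4.1.** For a family $\mathcal E=(E_1,\dots,E_G)$ with orthogonal projections $P_g$, put $\mathcal U=S\cap\bigcup_gE_g$ and $\rho(x)=\operatorname{dist}(x,\mathcal U)$. The *Head Coverage Deficit* is
$$\Gamma_s(\mathcal E)=\int\rho^{2s}\,d\sigma=\int\Big(2-2\max_g|P_gx|\Big)^s\,d\sigma(x).$$

Like the HDI, it is computed from the key matrices alone.

### 4.2 The Head Coverage Theorem

**Theorem 4.1 (Coverage determines the risk).** *Under Assumption 2.1, the following hold for every $n\ge1$ and every finite family $\mathcal E$. The constants do not depend on $n$ or $\mathcal E$.*

(a) *Every layer with keys in $\mathcal E$ and gain $\Lambda$, with any number of heads, satisfies*
$$R\ge c\Big\{\epsilon_n+\frac{\Gamma_s(\mathcal E)}{\log^{2s}(2\Lambda)}\Big\}.$$

(b) *Some routed layer with keys in $\mathcal E$ and gain at most $C$ satisfies $R\le C\{\epsilon_n+\Gamma_s(\mathcal E)\}$.*

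(c) *The same upper bound holds for some plain layer with keys in $\mathcal E$, $n^3$ heads, weights of equal absolute value, and gain at most $Cn$.*

*Proof.* For (b) and (c), apply Propositions 3.2 and 3.3 with $W=\mathbb R^p$, $\mathcal V=\mathcal U$ and $\delta=n^{-1/(2s+d)}$.

For (a), put $K=\lceil C_*\log(2\Lambda)\rceil$ and $\Omega=\{u\in S:n\rho(u)^d\ge K\}$. The caps $B(u,\rho(u)/64)$, $u\in\Omega$, cover this compact set. By Vitali's covering lemma, there are finitely many disjoint such caps $B(u_j,r_j)$ whose triples cover $\Omega$. On the $j$-th triple, $\rho\le67r_j$. Thus
$$\int_\Omega\rho^{2s}\,d\sigma\le C\sum_jr_j^{2s+d}.$$

Let $b_j=b_{u_j,r_j}$ have order $K$. Every vector $A_hx$ equals $\beta v$ with $\beta\ge0$ and $v\in\mathcal U$, and $|u_j-v|\ge\rho(u_j)=64r_j$. Lemma 2.2 therefore gives
$$\sup_x|Tb_j(x)|\le C\Lambda\,(2^{-K}+e^{-cK}).$$
For $C_*$ large enough, the norm of $Tb_j$ restricted to $B(u_j,r_j)$ is at most $\|b_j\|/2$. Hence $\|b_j-Tb_j\|^2\ge cr_j^d$, and Lemma 3.1(a) yields
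$$R\ge c\int_\Omega(\rho/K)^{2s}\,d\sigma.$$
Outside $\Omega$ we have $\rho/K\le n^{-1/d}$, so $(\rho/K)^{2s}\le\epsilon_n$. Adding the bound $R\ge c\epsilon_n$ of Lemma 3.1(c) proves (a). ∎

**Remark 4.1 (Sharpness).** For routed layers with a sufficiently large constant bound on the gain, the two sides match up to constants. For plain layers with gain at most $Cn^a$, $a\ge1$, they match up to a factor $O(\log^{2s}(2n))$. The lower bound puts no restriction on the query matrices, so it covers all temperatures.

## 5 Optimal Key Geometry

From now on, $k=d_k$ satisfies $1\le k<p$, and $\kappa=p-k$.

We first identify a setting in which the orthogonality principle proposed by Fokoué (2026) holds exactly. For a layer with all $A_h\ne0$, let $\mathrm{MHA}_\beta$ be obtained by replacing each $A_h$ with $\beta A_h$. Its *small-bandwidth risk* is
$$R_\infty=\sup_m\lim_{\beta\to\infty}\lim_{n\to\infty}\mathbb E\|\mathrm{MHA}_\beta-m\|^2,$$
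where the supremum is over all $m$ with $|m(x)-m(x')|\le|x-x'|^s$ on $S$.

**Theorem 5.1 (Orthogonal keys are optimal when they fit).** *Let $0<s\le1$ and $f\equiv1$. The minimum of $R_\infty$ over routed layers with keys in $\mathcal E$ is exactly $\Gamma_s(\mathcal E)$. If $Gk\le p$, mutually orthogonal subspaces minimize this quantity among all families of $G$ subspaces of dimension $k$.*

*Proof.* The proof of (2.1) needs only boundedness of $m$. Together with concentration of the kernel and dominated convergence, it shows that the double limit equals
$$\int\Big(\sum_h\alpha_h(x)\,m(A_hx)-m(x)\Big)^2d\sigma(x).$$
The function $m=\rho^s$ belongs to the class and vanishes on $\mathcal U$, so $R_\infty\ge\Gamma_s$. Conversely, take $A_g=P_g$ and route each $x$ to a subspace maximizing $|P_gx|$. The pointwise error is then at most $\rho(x)^s$.

Now put $M(x)=\max_g|P_gx|$. The Gaussian correlation inequality (Royen, 2014) states that $\mathbb P(Z\in K_1\cap K_2)\ge\mathbb P(Z\in K_1)\,\mathbb P(Z\in K_2)$ for a centered Gaussian vector $Z$ and closed symmetric convex sets $K_1,K_2$. For $Z\sim N(0,I_p)$, it gives
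$$\mathbb P(M(Z)\le t)\ge\prod_g\mathbb P(|P_gZ|\le t).$$
The right side is the same for all families, and orthogonal families attain equality. They therefore maximize every moment $\mathbb EM(Z)^j=\mathbb E|Z|^j\int M^j\,d\sigma$. Since $(1-M)^s=1-\sum_{j\ge1}a_jM^j$ with $a_j\ge0$, they minimize $\Gamma_s$. ∎

With many keys, the optimal order is reached by heavily overlapping subspaces.

**Theorem 5.2 (Optimal coverage).** *The infimum of $\Gamma_s$ over families of $G$ subspaces of dimension $k$ is of order $G^{-2s/\kappa}$. This order is attained by subspaces containing a common subspace of dimension $k-1$.*

*Proof.* If $\dim E=k$ and $u\sim\sigma$, then $|P_{E^\perp}u|^2$ has the $\mathrm{Beta}(\kappa/2,k/2)$ law. Hence
$$\sigma\{u:\operatorname{dist}(u,E\cap S)\le t\}\le Ct^\kappa.\tag{5.1}$$
By a union bound, $\rho\ge cG^{-1/\kappa}$ on half of the sphere. This proves the lower bound.

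For the upper bound, take $W$ of dimension $\kappa+1$. Choose $\mathcal V=\{\pm v_1,\dots,\pm v_G\}\subset S_W$ so that every point of $S_W$ is within $CG^{-1/\kappa}$ of $\mathcal V$. Put $E_g=W^\perp\oplus\mathbb Rv_g$. For every $v\in\mathcal V$, the point $P_{W^\perp}x+|P_Wx|\,v$ lies in $\mathcal U$. Choosing $v$ nearest to the direction of $P_Wx$ gives $\rho(x)\le CG^{-1/\kappa}$. ∎

**Remark 5.1 (Pairwise diversity does not control the risk).** Normalize the HDI to equal $1$ for orthogonal keys and $0$ for identical keys:
$$\mathrm{HDI}=1-\frac1{kG(G-1)}\sum_{g\ne g'}\operatorname{tr}(P_gP_{g'}).$$
Let $p=2k$, $k\ge2$, and let $G$ be even. Take $G/2$ copies each of a $k$-dimensional subspace and its orthogonal complement. Then $\sum_gP_g$ is a multiple of the identity, so it has the least Frobenius norm for its trace. This family thus has the largest possible HDI, which exceeds $1/2$. Its coverage deficit is a positive constant independent of $G$.

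The family in Theorem 5.2 has $\mathrm{HDI}\le1/k$ and deficit $O(G^{-2s/k})$. By Theorem 4.1, the best bounded-gain risk of the first family stays bounded away from zero. That of the second tends to zero as $n,G\to\infty$.

## 6 Optimal Architecture: Heads Against Dimension

**Theorem 6.1 (Sharp scaling law).** *There is a constant $\Lambda_0$ with the following property. For each fixed $\Lambda\ge\Lambda_0$, the infimum of the risk over routed layers with at most $H$ heads of rank at most $k$, and gain at most $\Lambda$, satisfies*
$$\inf R\asymp n^{-2s/(2s+p-1)}+H^{-2s/(p-k)}$$
*for all $n,H\ge1$. The lower constant may depend on $\Lambda$.*

*Proof.* The lower bound follows from Theorems 4.1(a) and 5.2. For the upper bound, apply Proposition 3.2 with $\dim W=\kappa+1$, $\mathcal V=S_W$, and
$$\delta=\max\{n^{-1/(2s+d)},\,C_*H^{-1/\kappa}\}.$$
Admissible heads have rank at most $k$, and $\gamma=0$. For large $C_*$, at most $H$ heads are used. If $\delta>1$, use $\bar Y$. ∎

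**Remark 6.1 (The dimension budget).** Under the budget $D=Hk$, routed layers of bounded gain reach the minimax rate exactly when $D\gtrsim n^{(p-k)/(2s+p-1)}$. With full-rank heads, $l+1$ heads suffice by Lemma 2.1(b). At fixed $p$, wider heads therefore always improve the exponent. This contrasts with the preference for many narrow heads in Fokoué (2026), where projection bias is not included.

The plain layer in Theorem 4.1(c) uses many heads per key. The next theorem shows that this cannot be avoided in general.

**Theorem 6.2 (Plain layers need more heads).** *Fix $a,\eta>0$. Every plain layer with $H$ heads of rank at most $k$, and gain at most $(2n)^a$, satisfies*
$$R\ge c\,n^{-\eta}H^{-2s/(2\kappa-1)},$$
*where $c$ may also depend on $a$ and $\eta$.*

*Proof.* In this proof, constants may depend on $a$ and $\eta$. Put
$$Q=n^{\eta/(2s)},\qquad r=c_*Q^{-1}H^{-1/(2\kappa-1)},$$
with $c_*\le1$ to be chosen. We must show $R\ge cr^{2s}$. By Lemma 3.1(c), we may assume that $n$ is large and $nr^d\ge1$. Fix $K$ so large that $(2n)^a(\log n/Q)^K=o(1/n)$.

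Choose $k$-dimensional subspaces $E_h\supseteq\operatorname{Range}(A_h)$. Call head $h$ *near* $u$ if $\operatorname{dist}(u,E_h\cap S)<Qr$. By (5.1) and Markov's inequality, the points $u$ with at most $CH(Qr)^\kappa$ near heads have measure at least $1/2$. Fix such a $u$, let $b=b_{u,r}$ have order $K$, and put $g_h(x)=\mathbb E_b\hat F(A_hx)$. For a function $g$ on $S$, define
$$\tilde g(\zeta)=\int e^{i\zeta\cdot\xi}\,\chi(|\xi|)\,g(x_u(\xi))\,d\xi.$$
If head $h$ is not near $u$, Lemma 2.2 gives $|\tilde g_h|\le CQ^{-K}$.

For near heads we use smoothness in the temperature. Given $q$ and the tokens, put $s_i=q\cdot X_i-\max_{i'}q\cdot X_{i'}$. The $j$-th derivative of $\lambda\mapsto\sum_iw_i(\lambda q)b(X_i)$ at $\lambda=1$ is the joint cumulant of $b(X_I)$ and $j$ copies of $s_I$, where the index $I$ has law $w(q)$. Since $w_i(q)\le e^{s_i}$, we have $\mathbb P(s_I<-t)\le ne^{-t}$. This derivative is therefore $O(\log^jn)$, uniformly in $q$ and the tokens.

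Choose a subspace $V_h\subseteq\ker A_h\cap u^\perp$ of dimension $\kappa-1$. For a unit vector $v\in V_h$,
$$A_hx_u(\xi+tv)=\Big(\frac{1+|\xi|^2}{1+|\xi+tv|^2}\Big)^{1/2}A_hx_u(\xi).$$
Moving along $V_h$ thus changes only the temperature. The $K$-th derivative of $\chi(|\xi|)g_h(x_u(\xi))$ in direction $v$ is consequently $O(\log^Kn)$. Integration by parts gives
$$|\tilde g_h(\zeta)|\le C(\log n/Q)^K\qquad\text{whenever }|P_{V_h}\zeta|\ge Q.$$

On the other hand, $r\le1/Q\to0$, so uniformly in $u$ and $\zeta$,
$$\tilde b(\zeta)=r^d\Big\{\frac{\hat\phi_K(r\zeta)}{f(u)J(0)}+o(1)\Big\},$$
where $\hat\phi_K$ is the Fourier transform of $\phi_K$. Hence there is a fixed ball $B_*\subset\mathbb R^d$ with $|\tilde b|\ge cr^d$ on $r^{-1}B_*$.

Each set $\{|P_{V_h}\zeta|<Q\}$ occupies a fraction at most $C(Qr)^{\kappa-1}$ of $r^{-1}B_*$. The sets belonging to near heads together occupy a fraction at most
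$$CH(Qr)^{2\kappa-1}=Cc_*^{2\kappa-1}\le1/2$$
for small $c_*$. The weights are constant, so $\widetilde{Tb}=\sum_h\alpha_h\tilde g_h$. On the rest of the ball this is $o(1/n)$, and hence $o(r^d)$. Plancherel's theorem gives $\|b-Tb\|^2\ge cr^{2d}r^{-d}=cr^d$. Apply Lemma 3.1(b). ∎

A plain layer of polynomial gain can thus reach the rate $\epsilon_n$ with $O(n^{\kappa/(2s+d)})$ keys, but it needs at least $n^{(2\kappa-1)/(2s+d)-o(1)}$ heads. The second quantity is polynomially larger when $\kappa\ge2$.

## 7 Weighting of Heads: Beyond Convex Averaging

**Theorem 7.1 (The weighting law).** *For $G,\Lambda\ge1$, let $R^*$ be the infimum of the risk over plain layers with gain at most $\Lambda$ and keys in some family of $G$ subspaces of dimension $k$. The number of heads is unrestricted. Then*
$$c\Big\{\epsilon_n+\frac{G^{-2s/\kappa}}{\log^{2s}(2\Lambda)}+\Lambda^{-2s/\kappa}\Big\}\le R^*\le C\Big\{\epsilon_n+G^{-2s/\kappa}+\Big(\frac{\log(2\Lambda)}{\Lambda}\Big)^{2s/\kappa}\Big\}.$$

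*Proof.* For the upper bound, take $W$ and $\mathcal V$ as in Theorem 5.2, so that $\gamma\le CG^{-2s/\kappa}$. Apply Proposition 3.3 with
$$\delta=\max\big\{n^{-1/(2s+d)},\ C_*(\log(2\Lambda)/\Lambda)^{1/\kappa}\big\}.$$
For large $C_*$, the gain $C\delta^{-\kappa}\log(2/\delta)$ is at most $\Lambda$. If $\delta>1$, use $\bar Y$.

The first two terms of the lower bound come from Theorems 4.1(a) and 5.2. For the third, put $r=c_*\Lambda^{-1/\kappa}$ with $c_*\le1$. By Lemma 3.1(c), we may assume $nr^d\ge1$. Let $\theta_h(u)$ be the distance from $u$ to the unit sphere of the key subspace of head $h$.

Use bumps of order $1$. When $\theta\ge64r$, we have $e^{-cn\theta^d}\le Cr/\theta$. So Lemma 2.2 and the bound $|b_{u,r}|\le C$ give
$$\sup_x|Tb_{u,r}(x)|\le C\sum_h|\alpha_h|\min\{1,(r/\theta_h(u))^{d+1}\}.$$
Since $d+1>\kappa$, summing (5.1) over dyadic shells shows that each minimum has integral at most $Cr^\kappa$ in $u$. The right side therefore has integral at most $C\Lambda r^\kappa=Cc_*^\kappa$, and it is at most $2Cc_*^\kappa$ on half of the sphere. For small $c_*$, each such $u$ satisfies $\|b_{u,r}-Tb_{u,r}\|^2\ge cr^d$. Lemma 3.1(b) gives $R\ge cr^{2s}$. ∎

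Taking $\Lambda=1$ gives the worst-case order for the convex ensemble.

**Corollary 7.2 (Convex averaging is not uniformly consistent).** *If $d_k<p$ and the weights are nonnegative constants summing to $1$, then $R\ge c>0$ for every sample size, every number of heads, and all key and query matrices.*

## 8 Discussion and Open Problems

### 8.1 Summary

For normalized tokens, the best risk attainable with given keys is the minimax rate plus the Head Coverage Deficit. This holds up to constants for routed layers of bounded gain, and up to a logarithmic factor for plain layers of polynomial gain. Narrow heads can reach the minimax rate at every smoothness. To do so, their keys must nearly cover the sphere, and their weights must either depend on the query or have polynomially large total size.

### 8.2 Open Problems

1. **The number of plain heads.** At polynomial gain, the number needed to reach $\epsilon_n$ lies between $n^{(2\kappa-1)/(2s+d)-o(1)}$ and $n^3$. The exact exponent is not determined here.
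2. **Logarithmic factors.** It is open which powers of $\log(2\Lambda)$ are needed in Theorems 4.1 and 7.1.
3. **Growing dimension.** Our constants depend on $p$. Bounds uniform in $p$ would be needed to compare architectures of practical width.
4. **Depth.** In deeper networks, keys and queries depend on the context, so the linearity used in Lemma 3.1 is lost.
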